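# Sharp Equilibrium-Free Guarantees from Velocity and Differential Dissipativity of Discrete-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what two certificates with a quadratic supply $(Q,S,R)$ imply for a discrete-time nonlinear system. The first is dissipativity of the time differences. For $R\preceq0$, a storage decay rate $a<1$ and a convergence assumption, we show that it implies dissipativity about an equilibrium, with the same supply, after a first-order filter. A velocity gain $\gamma$ then gives the shifted $\ell_2$-gain bound $\gamma(1+a)/(1-a)$ for arbitrary inputs, and this constant is optimal. Without a decay rate the shifted gain can be infinite. The conjecture that velocity dissipativity implies universal shifted dissipativity is false in both discrete and continuous time. The second certificate is global dissipativity of the differential form. For every supply matrix that is not positive semidefinite, we show that it implies incremental dissipativity for all systems if and only if that matrix has at least $\operatorname{rank}\operatorname{col}(S,R)$ negative eigenvalues. This strictly extends the known condition $R\preceq0$.

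## 1 Introduction

Dissipativity [3] describes a system relative to one operating point. Tracking and disturbance rejection call for guarantees relative to all equilibria [4, 5] or to all trajectories [6, 7]. These properties are called universal shifted and incremental dissipativity, and they are hard to verify directly. Koelewijn, Weiland and Tóth [1] approach them in discrete time (DT) through two auxiliary systems: the velocity form, which governs time differences, and the differential form, which governs variations of trajectories. We strengthen their performance theorem for each form.

Velocity dissipativity is closely related to Krasovskii passivity [9] and delta dissipativity [10]. In continuous time (CT), it was conjectured in [2, Conjecture 1] to imply universal shifted dissipativity with the same supply. The question is recorded as open in both time domains in [1, Section 3.3]. The available DT result, [1, Theorem 9], treats systems $x^+=f(x)+Bw$, $z=Cx$ with $CB=0$, on a compact state set. It needs $S=0$, an input generated by a stable exosystem, and an additional inequality which, as we explain in Remark 1, forces all equilibria to have the same weighted output.

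Differential dissipativity implies incremental dissipativity when $R\preceq0$. This is proved in [7] for CT, in [11] for DT with a constant storage matrix, and in [1, Theorem 13] for DT with a state-dependent one. The corresponding result for integral quadratic constraints [8, Proposition 1] has the same sign restriction. The restriction excludes, for example, lower gain bounds and shortage of output passivity.

The contributions are the following.

- **C1:** For $R\preceq0$, a decay rate $a<1$ and a convergence assumption, velocity dissipativity implies a filtered shifted dissipation inequality with the same $(Q,S,R)$. No structure is imposed on the system or on its input. The resulting gain bounds are optimal. (Theorems 1 and 2, Corollary 1)
- **C2:** The filter cannot be omitted, and without a decay rate there need not be any finite gain. In particular, [2, Conjecture 1] and its DT version are false. (Theorem 3)
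- **C3:** Among supplies that take a negative value, we determine exactly those for which global differential dissipativity implies incremental dissipativity. (Theorems 4 and 5)

Several tools are borrowed. Exponential weighting of a dissipation inequality is standard, see e.g. [12]. Integration along paths, combined with Jensen's inequality, is the method of [1, 7, 8]. Our change of input variable in C3 is a scattering transformation in the spirit of Minty [13]. Van Waarde and Sepulchre [14, Section II-B] use it under a related inertia condition, with its invertibility as a hypothesis. Here invertibility is derived from the dissipation inequality, much as one shows that a complete spacelike hypersurface of Minkowski space is an entire graph.

Section 2 fixes the definitions. Sections 3 and 4 contain the velocity and differential results, and Section 5 compares them. Section 6 presents the extremal systems and counterexamples, and Section 7 concludes. All proofs are in the Appendix.

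**Notation.** $|\cdot|$ is the Euclidean norm, and $|y|_P^2=y^\top Py$ for $P\succeq0$. $\operatorname{col}$ stacks vectors or matrices. For a signal $y$, we write $y^+(t)=y(t+1)$ and $y_\Delta=y^+-y$. The number of negative eigenvalues of a symmetric matrix $\Pi$, with multiplicity, is $\nu(\Pi)$.

## 2 Equilibrium-Free Performance

### 2.1 Nonlinear system

Let $f,h$ be continuously differentiable, and consider

$$x(t+1)=f(x(t),w(t)),\qquad z(t)=h(x(t),w(t)),\tag{1}$$

with $x\in\mathbb R^{n_x}$, $w\in\mathbb R^{n_w}$ and $z\in\mathbb R^{n_z}$. An equilibrium $(x_*,w_*,z_*)$ is a constant solution. When one is fixed, we put $\hat w=w-w_*$ and $\hat z=z-z_*$. The supply is the quadratic form

$$s(w,z)=\begin{bmatrix}w\\ z\end{bmatrix}^\top\Pi\begin{bmatrix}w\\ z\end{bmatrix},\qquad \Pi=\begin{bmatrix}Q&S\\ S^\top&R\end{bmatrix}=\Pi^\top.$$

We also write $s(\zeta)$ for $\zeta=\operatorname{col}(w,z)$.

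### 2.2 Equilibrium-free dissipativity

**Definition 1.** System (1) is *universally shifted dissipative* (USD) if, for each equilibrium, there is a function $\mathcal V_s\ge0$ with $\mathcal V_s(x^+)-\mathcal V_s(x)\le s(\hat w,\hat z)$ along all solutions. It is *incrementally dissipative* (ID) if there is a function $\mathcal V_i\ge0$ with

$$\mathcal V_i(x^+,\tilde x^+)-\mathcal V_i(x,\tilde x)\le s(w-\tilde w,z-\tilde z)\tag{2}$$

along all pairs of solutions.

In [1], these storages must also be continuous and positive definite. Our counterexamples exclude all storages, and Theorem 4 gives these properties under the storage hypothesis of [1].

The *shifted gain* at an equilibrium is the infimum of all $g\ge0$ for which there is a finite function $b$ such that

$$\sum_{t=0}^T|\hat z(t)|^2\le g^2\sum_{t=0}^T|\hat w(t)|^2+b(x(0),w(0))$$

for all solutions and all $T\geq 0$.

## 3 Velocity Analysis

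### 3.1 Velocity dissipativity with a rate

In this section, solutions lie in $\mathcal X\times\mathcal W$, where $\mathcal X$ is closed, $\mathcal W$ is convex and $f(\mathcal X\times\mathcal W)\subseteq\mathcal X$. Both sets may be the whole space.

**Definition 2.** System (1) is *velocity dissipative* (VD) *with rate* $a\in(0,1]$ if there is a function $\mathcal V:\mathcal X\times\mathcal W\to[0,\infty)$ such that, along all solutions,

$$\mathcal V(x^+,w^+)\le a\,\mathcal V(x,w)+s(w_\Delta,z_\Delta).\tag{3}$$

We call $\mathcal V$ a *velocity storage* if $\mathcal V(x,w)=\mathcal V_v(f(x,w)-x)$ with $\mathcal V_v$ continuous and positive definite. It is *quadratic* if $\mathcal V_v$ is.

The notion in [1] is the case of a velocity storage and $a=1$. Storages that depend on $(x,w)$ appear in [9]. We abbreviate $\mathcal V(t)=\mathcal V(x(t),w(t))$.

Inequality (3) involves only differences, so an assumption is needed to tie it to a given equilibrium.

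**Assumption 1.** Every solution whose input satisfies $\hat w^+=a\hat w$ has $z(t)\to z_*$.

This does not restrict the inputs in the results below. It follows from uniqueness of the equilibrium in the usual settings.

**Lemma 1.** *Let $R\preceq0$, let (1) be VD with rate $a<1$, and let $x_*$ be the only equilibrium state in $\mathcal X$ for the input $w_*$. Then Assumption 1 holds in each of the following cases:*

1. *$\mathcal X$ is compact and $\mathcal V$ is a velocity storage.*
2. *$\mathcal V(x,w)\ge\mu|f(x,w)-x|^2$ for some $\mu>0$, and either $\ker R\subseteq\ker S$ or $h$ is Lipschitz on $\mathcal X\times\mathcal W$.*

*Proof.* See Appendix A.1.

### 3.2 Induced shifted performance

For $a\in(0,1)$, define

$$c=\frac{a}{(1-a)^2},\qquad K=\sqrt{1+4c}=\frac{1+a}{1-a},\qquad L=\sqrt{4c}=\frac{2\sqrt a}{1-a}.$$

**Theorem 1 (Shifted performance from VD).** *Let $R\preceq0$, let (1) be VD with rate $a<1$, and fix an equilibrium that satisfies Assumption 1. Then*

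$$\mathcal U(x,w):=a\,\mathcal V(x,w)+(1-a)\,s\big(w-w_*,\,h(x,w)-z_*\big)\ge0\tag{4}$$

*on $\mathcal X\times\mathcal W$. Moreover, every solution satisfies*

$$\mathcal U(x^+,w^+)\le a\,\mathcal U(x,w)+s\big(\hat w^+-a\hat w,\ \hat z^+-a\hat z\big)\tag{5}$$

*and, for all $T\ge0$,*

$$\sum_{t=0}^{T}s(\hat w,\hat z)+c\sum_{t=0}^{T-1}s(w_\Delta,z_\Delta)\ge-c\,\mathcal V(0).\tag{6}$$

*Proof.* See Appendix A.2.

Let $q$ denote the forward shift. Inequality (3) constrains the shifted signals after the filter $q-1$, which discards their constant parts. Theorem 1 replaces this filter by $q-a$, which has a stable inverse, and keeps the supply unchanged. The main point is (4). It is proved by steering an arbitrary point to the equilibrium with an input that decays at exactly the rate $a$.

**Corollary 1 (Gain bounds).** *In Theorem 1, let $S=0$ and $Q\succeq0$. Then*

$$\sum_{t=0}^T|\hat z|_{-R}^2\le(1+c\beta^2)\sum_{t=0}^T|\hat w|_Q^2+c\,\mathcal V(0).\tag{7}$$

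*This holds with $\beta=2$ for all inputs, and with any $\beta\geq0$ for inputs that satisfy $|w_\Delta|_Q\le\beta|\hat w|_Q$.*

*Suppose also that the system is offset-free, meaning that $Rz(t)\to Rz_*$ for every solution with a constant input. Then $1+c\beta^2$ can be replaced by $c\beta^2$.*

*In particular, for $(Q,S,R)=(\gamma^2I,0,-I)$, the shifted gain is at most $K\gamma$, and at most $L\gamma$ in the offset-free case.*

*Proof.* See Appendix A.3.

For a velocity storage, the term $\mathcal V(0)$ vanishes when $x_\Delta(0)=0$, which is the initial condition used in [1, Theorem 9]. For slow inputs, $\beta\to0$, the factor $\gamma\sqrt{1+c\beta^2}$ tends to the conjectured value $\gamma$.

**Remark 1.** Since $CB=0$ in [1, Theorem 9], its additional hypothesis, the inequality in [1, Proposition 1], reads $|\hat z|_{-R}^2\le\alpha|z_\Delta|_{-R}^2$. At a second equilibrium the right side vanishes, so $Rz_*$ must be the same for all equilibria. Example 3 shows that such an $\alpha$ need not exist even then, and even on a compact set. Corollary 1 needs neither this inequality, nor the form of the system, nor the exosystem. It needs a rate $a<1$ instead, so the two sets of hypotheses are not nested. Theorem 3(ii) shows that some such hypothesis is unavoidable.

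### 3.3 Optimality

**Theorem 2 (The constants are optimal).** *Let $a\in(0,1)$ and $(Q,S,R)=(\gamma^2,0,-1)$.*

*(i) There is a smooth system, on a closed invariant set $\mathcal X$ and with $\mathcal W=\mathbb R$, that satisfies the hypotheses of Theorem 1 with $\gamma=1$ and has shifted gain $K$. For every $\gamma>1$, the same gain occurs with a velocity storage.*

*(ii) There is a smooth offset-free system with $\mathcal X=\mathcal W=\mathbb R$ that satisfies these hypotheses with $\gamma=1$ and a quadratic velocity storage, and has shifted gain $L$.*

*Proof.* See Appendix A.4.

If only quadratic velocity storages are allowed, the best constant in the general case therefore lies between $L=\sqrt{K^2-1}$ and $K$. We do not determine it, but $L/K\to1$ as $a\to1$.

**Theorem 3 (VD does not imply USD).**

*(i) Suppose that $s$ takes a negative value and that some matrix $D$ satisfies $s(w,Dw)>0$ for all $w\ne0$. Then there is a smooth system that is VD, with a rate $a<1$ and a quadratic velocity storage, but is not USD. Its state equation is linear and asymptotically stable.*

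*(ii) There is a smooth system $x^+=f(x)+Bw$, $z=Cx$, with $CB=0$, that is VD for $(38,0,-1)$ with rate $1$ and a quadratic velocity storage, and has infinite shifted gain. It has a globally asymptotically stable equilibrium for each constant input.*

*(iii) There are smooth CT systems with two states and unique equilibria that satisfy*

$$\tfrac{d}{dt}\mathcal V_v(\dot x)\le-\tfrac12\mathcal V_v(\dot x)+6\dot w^2-\dot z^2,\qquad \mathcal V_v(\dot x)=2|\dot x|^2,$$

*for all continuously differentiable inputs, and whose shifted $\mathcal L_2$-gains are arbitrarily large. Hence [2, Conjecture 1] is false.*

*Proof.* See Appendix A.5.

Part (i) covers the gain supply with $\gamma>0$ (take $D=0$) and the passivity supply (take $D=I$). Part (iii) shows that in CT even a fixed decay rate gives no uniform gain bound.

## 4 Differential Analysis

### 4.1 The differential form

We now work on all of $\mathbb R^{n_x}\times\mathbb R^{n_w}$. Let $A_\delta,B_\delta$ be the Jacobians of $f$ with respect to $x$ and $w$, and let $C_\delta,D_\delta$ be those of $h$.

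**Definition 3.** System (1) is *differentially dissipative* (DD) if there is a continuous function $\mathcal V_\delta\ge0$ with $\mathcal V_\delta(x,0)=0$ such that, for all $x,w,x_\delta,w_\delta$,

$$\mathcal V_\delta\big(f(x,w),A_\delta x_\delta+B_\delta w_\delta\big)-\mathcal V_\delta(x,x_\delta)\le s\big(w_\delta,\,C_\delta x_\delta+D_\delta w_\delta\big).\tag{8}$$

The storages used in [1, Theorem 13] are of the form

$$\mathcal V_\delta(x,x_\delta)=x_\delta^\top M(x)x_\delta,\qquad M\text{ continuous},\quad 0\prec\alpha_1I\preceq M(x)\preceq\alpha_2I.\tag{9}$$

### 4.2 Induced incremental dissipativity

We replace the condition $R\preceq0$ by

$$\nu(\Pi)\ge r:=\operatorname{rank}\operatorname{col}(S,R).\tag{10}$$

**Lemma 2.** *If $R\preceq0$, then (10) holds.*

*Proof.* See Appendix A.6.

**Theorem 4 (ID from DD).** *If (10) holds and (1) is DD, then (1) is ID for the same $(Q,S,R)$. A storage is*

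$$\mathcal V_i(x,\tilde x)=\inf_\chi\int_0^1\mathcal V_\delta\big(\chi(\lambda),\chi'(\lambda)\big)\,d\lambda,\tag{11}$$

*where $\chi$ ranges over the continuously differentiable paths from $\tilde x$ to $x$. Under (9), $\mathcal V_i$ is continuous and $\alpha_1|x-\tilde x|^2\le\mathcal V_i(x,\tilde x)\le\alpha_2|x-\tilde x|^2$.*

*Proof.* See Appendix A.7.

By Lemma 2, this contains [1, Theorem 13]. The earlier proofs join the two inputs by a straight line. We join them by a curve along which a suitable combination of input and output moves on a straight line. Condition (10) cannot be weakened:

**Theorem 5 (Necessity).** *If $1\le\nu(\Pi)<r$, there is a smooth system that is DD with a constant matrix $M$ in (9), but is not ID. Consequently, for $\Pi\not\succeq0$, DD implies ID for all systems if and only if (10) holds.*

*Proof.* See Appendix A.8.

For example, let $n_z=n_w$ and $\Pi=\Pi_0\otimes I$, where $\Pi_0$ is $2\times2$ with $\det\Pi_0<0$. Then $\nu(\Pi)=n_z$, so (10) holds whatever the sign of $R$. This includes shortage of passivity, $(0,I,\varrho I)$ with $\varrho>0$, and the lower gain bound $(-\mu^2I,0,I)$ with $\mu>0$. If $n_z>n_w$, the lower gain supply has $\nu(\Pi)=n_w<r$, and the implication fails.

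**Remark 2.** In general, Theorem 4 needs (8) for all inputs, and a convex input region is not enough. Identify $\mathbb R^2$ with $\mathbb C$, and take $z=e^w$ and $s=|z|^2-|w|^2$. The differential supply is nonnegative on the rectangle $[0,1]+i[0,2\pi]$, yet $w=0$ and $w=2\pi i$ give the same output.

## 5 Relation Between the Two Analyses and Convex Tests

For the storage (9), inequality (8) is equivalent to

$$\begin{bmatrix}A_\delta&B_\delta\end{bmatrix}^\top M(f(x,w))\begin{bmatrix}A_\delta&B_\delta\end{bmatrix}-\begin{bmatrix}M(x)&0\\0&0\end{bmatrix}\preceq\begin{bmatrix}0&I\\C_\delta&D_\delta\end{bmatrix}^\top\Pi\begin{bmatrix}0&I\\C_\delta&D_\delta\end{bmatrix}\tag{12}$$

for all $(x,w)$. This is linear in $M$ for every $\Pi$. By Theorem 4, any convex relaxation that guarantees (12) globally certifies ID under (10). This applies to the parameter-varying test of [1, Section 6] when its embedding is global. Taking one of the two solutions in (2) to be an equilibrium then gives USD.

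The matrix test for VD in [1, Theorem 6] is (12) with constant $M$, as observed in [1, Section 5]. Guarantees drawn from that test are therefore not affected by Theorem 3.

VD itself is much weaker than the test. The system in Theorem 2(ii) is VD with $\gamma=1$. By Theorem 4, it can be DD only for $\gamma\ge L$, and $L\to\infty$ as $a\to1$.

## 6 Examples

The following systems prove Theorems 2 and 3. Each rectifies an oscillation: the output is large, but it changes slowly. Throughout, $\varphi(\xi)=\sqrt{1+|\xi|^2}-1$. This function is smooth and satisfies $|\varphi(\xi)-\varphi(\xi')|\le\big||\xi|-|\xi'|\big|$.

**Example 1 (Gain $K$).** On $\mathcal X=\{x\in\mathbb R^2:x_2\ge\sqrt{1+x_1^2}\}$, let

$$z=ax_2+\sqrt{(w-ax_1)^2+(1-a)^2},\qquad x_1^+=w,\qquad x_2^+=z.$$

**Example 2 (Gain $L$).** With $x,w\in\mathbb R^{n_w}$, let

$$x^+=-ax+w,\qquad y=\sqrt a\,\varphi\big(w-(1+a)x\big).$$

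**Example 3 (Infinite gain).** With $\sigma(\xi)=\xi(1+\xi^4)^{-1/4}$ and $\psi(\xi)=\xi^2/(1+\xi^2)$, let

$$x_1^+=w,\quad x_2^+=x_1,\quad x_3^+=-\sigma(x_3)+\psi(x_1-x_2),\quad x_4^+=\varphi(x_3),\quad z=x_4.$$

**Example 4 (Continuous time).** With $x\in\mathbb C\cong\mathbb R^2$, $w\in\mathbb R$ and $\Omega>0$, let

$$\dot x=(-1+i\Omega)x+w,\qquad z=\varphi\big((-1+i\Omega)x+w\big).$$

## 7 Conclusions

Velocity dissipativity does not imply universal shifted dissipativity. For $R\preceq0$, with a decay rate and a convergence assumption, it implies a filtered version with the same supply, and the resulting gain bounds are optimal. Global differential dissipativity implies incremental dissipativity under the inertia condition (10), which is also necessary for supplies that take a negative value. The best velocity constant for quadratic storages remains open, as does a version of Theorem 4 for bounded input regions.

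## Appendix A: Proofs

We repeatedly use the following identity. It holds for every quadratic form $s$, as expanding both sides shows:

$$s(p'-ap)=(1-a)\,s(p')-a(1-a)\,s(p)+a\,s(p'-p).\tag{13}$$

The symbols $c_1,c_2,\dots$ denote positive constants.

### A.1 Proof of Lemma 1

Take a solution with $\hat w(t)=a^t\hat w(0)$. By continuity of $h$, it suffices to show that $x(t)\to x_*$.

In case 1, $z$ is bounded. Since $R\preceq0$, we get $s(w_\Delta,z_\Delta)\le c_1|w_\Delta|\to0$, so (3) gives $\mathcal V(t)\to0$. The sequence $x_\Delta$ is bounded and $\mathcal V_v$ is continuous and positive definite, so $x_\Delta\to0$. Every limit point $\bar x$ of $x(t)$ thus satisfies $f(\bar x,w_*)=\bar x$ and equals $x_*$. Compactness gives $x(t)\to x_*$.

In case 2, we have $s(w_\Delta,z_\Delta)\le c_2(|w_\Delta|^2+|w_\Delta||x_\Delta|)$. This follows by completing the square if $\ker R\subseteq\ker S$, and from $R\preceq0$ and the Lipschitz bound otherwise. Fix $a'\in(a,1)$. Young's inequality and $\mathcal V\ge\mu|x_\Delta|^2$ give

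$$\mathcal V(t+1)\le a'\mathcal V(t)+c_3a^{2t}.$$

So $x_\Delta$ decays exponentially, and $x(t)$ converges in the closed set $\mathcal X$. The limit is an equilibrium state for $w_*$, hence it is $x_*$. ∎

### A.2 Proof of Theorem 1

Fix $(x,w)\in\mathcal X\times\mathcal W$ and put $\omega=w-w_*$. Consider the solution with $x(0)=x$ and $w(t)=w_*+a^t\omega$. This input lies in $\mathcal W$ by convexity. Define

$$\theta_t=(1-a)a^t,\qquad y_t=-z_\Delta(t)/\theta_t.$$

Then $w_\Delta(t)=-\theta_t\omega$, so $s(w_\Delta,z_\Delta)=\theta_t^2\,s(\omega,y_t)$. Multiplying (3) by $a^{-t}$ gives

$$a^{-t}\mathcal V(t+1)-a^{-(t-1)}\mathcal V(t)\le(1-a)\,\theta_t\,s(\omega,y_t).$$

Sum over $0\le t<N$ and use $\mathcal V(N)\ge0$. The function $s(\omega,\cdot)$ is concave because $R\preceq0$. Also,

$$\sum_{t<N}\theta_t=1-a^N,\qquad\sum_{t<N}\theta_ty_t=z(0)-z(N).$$

Jensen's inequality therefore yields

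$$0\le a\,\mathcal V(x,w)+(1-a)(1-a^N)\,s\Big(\omega,\ \frac{z(0)-z(N)}{1-a^N}\Big).\tag{14}$$

By Assumption 1, $z(N)\to z_*$. Letting $N\to\infty$ proves (4).

Now take any solution. By (3),

$$\mathcal U(x^+,w^+)-a\,\mathcal U(x,w)\le a\,s(w_\Delta,z_\Delta)+(1-a)s(\hat w^+,\hat z^+)-a(1-a)s(\hat w,\hat z).$$

By (13), the right side equals the supply in (5).

Finally, summing (3) over $0\le t<T$ and discarding the nonnegative term $a\mathcal V(T)$ gives

$$(1-a)\sum_{t=0}^T\mathcal V(t)\le\mathcal V(0)+\sum_{t=0}^{T-1}s(w_\Delta,z_\Delta).\tag{15}$$

By (4), $s(\hat w,\hat z)\ge-\frac a{1-a}\mathcal V$. Summing this and using (15) proves (6). ∎

### A.3 Proof of Corollary 1

We have $s(w_\Delta,z_\Delta)\le|w_\Delta|_Q^2$. Moreover,

$$\sum_{t=0}^{T-1}|w_\Delta|_Q^2\le\beta^2\sum_{t=0}^T|\hat w|_Q^2.$$

For $\beta=2$ this holds for all inputs, since $|w_\Delta|_Q^2\le2|\hat w^+|_Q^2+2|\hat w|_Q^2$. Inserting both bounds into (6) gives (7).

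In the offset-free case, repeat the derivation of (14) with the constant input $w(t)=w$. It gives (14) with $\omega=0$. Since $Rz(N)\to Rz_*$, the limit is

$$|h(x,w)-z_*|_{-R}^2\le\frac a{1-a}\,\mathcal V(x,w).$$

Sum this along any solution, then apply (15) and the two bounds above. ∎

### A.4 Proof of Theorem 2

**(i)** In Example 1, $z=ax_2+|(w,1)-a(x_1,1)|$. For $x\in\mathcal X$, the triangle inequality gives $z\ge|(w,1)|$, so $\mathcal X$ is invariant. Put

$$G(x)=\tfrac{1-a}{a}(x_2^2-x_1^2-1),\qquad\mathcal V(x,w)=G(f(x,w))\ge0,\qquad v=f(x,w)-x.$$

Apply (13) to the form $p_1^2+p_2^2-p_3^2$, with $p'=(w,1,z)$ and $p=(x_1,1,x_2)$. The left side is zero, and we obtain

$$\mathcal V(x,w)=aG(x)+v_1^2-v_2^2.\tag{16}$$

At $(x^+,w^+)$ this reads $\mathcal V(x^+,w^+)=a\mathcal V(x,w)+w_\Delta^2-z_\Delta^2$. This is (3) with $\gamma=1$.

The equilibria have $z_*=\sqrt{1+w_*^2}$. For $t\ge1$,

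$$z(t)=az(t-1)+\sqrt{(w(t)-aw(t-1))^2+(1-a)^2}.$$

Hence $w(t)\to w_*$ implies $z(t)\to z_*$, and Assumption 1 holds. For $w(t)=\eta(-1)^t$ with $\eta>0$, the same recursion gives $z(t)\to\sqrt{K^2\eta^2+1}$. The gain at $w_*=0$ is thus at least $(\sqrt{K^2\eta^2+1}-1)/\eta$, which tends to $K$ as $\eta\to\infty$. By Corollary 1, the gain equals $K$.

To obtain a velocity storage, add the state $x_3^+=\mathcal V(x_1,x_2,w)$ and restrict to the closed invariant set where $(x_1,x_2)\in\mathcal X$ and $x_3=G(x_1,x_2)$. The output is unchanged. Since $v_3=\mathcal V-x_3$, equation (16) becomes

$$(1-a)\mathcal V=v_1^2-v_2^2-av_3.$$

Next, $v_1^+=w_\Delta$ and $|v_2^+|\le a|v_2|+|w_\Delta|+a|v_1|$. By convexity of the square,

$$(v_2^+)^2\le av_2^2+\frac{(|w_\Delta|+a|v_1|)^2}{1-a}\le av_2^2+K(w_\Delta^2+av_1^2).$$

So $E=Kv_1^2+v_2^2$ satisfies $E^+\le aE+2Kw_\Delta^2$. For $\varepsilon>0$, set

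$$\mathcal V_v(v)=\frac{|v_1^2-v_2^2-av_3|}{1-a}+\varepsilon(Kv_1^2+v_2^2).$$

This function is continuous, positive definite and radially unbounded on $\mathbb R^3$. It equals $\mathcal V+\varepsilon E$ along solutions, so it satisfies (3) with $\gamma^2=1+2K\varepsilon$.

**(ii)** In Example 2, put $v=x_\Delta=w-(1+a)x$. Then $v^++av=w_\Delta$ and $|y_\Delta|\le\sqrt a\,|v^++v|$. Identity (13) with $p'=v^+$ and $p=-v$ gives

$$(1-a)|v^+|^2\le a(1-a)|v|^2+|w_\Delta|^2-y_\Delta^2.\tag{17}$$

Take $n_w=1$ and $z=y$. Then (17) is (3) with $\gamma=1$ and the quadratic velocity storage $(1-a)v^2$. Every convergent input gives $v\to0$ and $z\to0$. So Assumption 1 holds and the system is offset-free.

For a unit vector $u$ and $\eta>0$, the input $w(t)=w_0+\eta(-1)^tu$ admits the periodic solution

$$x(t)=\frac{w_0}{1+a}-\frac{\eta(-1)^t}{1-a}\,u,\qquad y(t)\equiv\sqrt a\,\varphi\Big(\frac{2\eta}{1-a}\Big).\tag{18}$$

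With $w_0=0$, we have $y/\eta\to L$ as $\eta\to\infty$. Together with Corollary 1, this shows that the gain at the origin is $L$. ∎

### A.5 Proof of Theorem 3

**(i)** Choose $\mu>0$ with $s(w,Dw)\ge\mu|w|^2$ for all $w$, and choose $(w_0,z_0)$ with $s(w_0,z_0)<0$. Put $e=z_0-Dw_0$, and give Example 2 the output $z=Dw+\varepsilon ye$. For a small $\varepsilon>0$ that does not depend on $a$,

$$s(w_\Delta,z_\Delta)\ge\mu|w_\Delta|^2-c_4\varepsilon|w_\Delta||y_\Delta|-c_4\varepsilon^2y_\Delta^2\ge\tfrac\mu2\big(|w_\Delta|^2-y_\Delta^2\big).$$

By (17), the system is VD with rate $a$ and storage $\frac\mu2(1-a)|x_\Delta|^2$.

In (18), choose $\eta=\eta(a)$ such that $\varepsilon y=1$. Then $\eta/(1-a)$ stays bounded as $a\to1$, so $\eta\to0$. Along this solution,

$$(w,z)=(w_0,z_0)+\eta(-1)^t(u,Du).$$

The total supply over one period, relative to the zero equilibrium, is $2s(w_0,z_0)+2\eta^2s(u,Du)$. It is negative for $a$ close to $1$. The state is periodic, so no storage $\mathcal V_s$ exists.

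**(ii)** In Example 3, $\sigma$ is odd and $1$-Lipschitz, with $|\sigma(\xi)|\le\min(1,|\xi|)$. Also, $0\le\psi(\xi)\le\min(1,\xi^2)$. Put $v=x_\Delta$ and $d=\sigma(x_3^+)-\sigma(x_3)$, so that $|d|\le\min(2,|v_3|)$. Then $v_2=x_1-x_2$, $v_4=z_\Delta$, and

$$v_1^+=w_\Delta,\qquad v_2^+=v_1,\qquad v_3^+=-d+\psi(v_1)-\psi(v_2).$$

Since $|\psi(v_1)-\psi(v_2)|\le\min(1,v_1^2+v_2^2)$, we get

$$(v_3^+)^2\le d^2+5v_1^2+5v_2^2.\tag{19}$$

Write $\psi_2=\psi(v_2)$ and $m=|x_3|-|\sigma(x_3)|\ge0$. We have

$$|v_3|\ge|x_3|+|\sigma(x_3)|-\psi_2,\qquad|d|\le|x_3^+|+|\sigma(x_3)|\le2|\sigma(x_3)|+\psi_2.$$

Hence $m\le|v_3|-|d|+2\psi_2$, and

$$|v_4^+|\le\big||x_3^+|-|x_3|\big|\le m+\psi_2\le|v_3|-|d|+3\psi_2.$$

Using $(|v_3|-|d|)^2\le v_3^2-d^2$ and $\psi_2^2\le v_2^2$, we obtain

$$(v_4^+)^2\le2(v_3^2-d^2)+18v_2^2.\tag{20}$$

By (19) and (20), the function $\mathcal V_v=38v_1^2+28v_2^2+2v_3^2+v_4^2$ satisfies

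$$\mathcal V_v(v^+)\le\mathcal V_v(v)+38w_\Delta^2-z_\Delta^2.$$

Under a constant input $w_*$, we have $x_1=x_2=w_*$ and $x_3^+=-\sigma(x_3)$ from time $2$ on. The $k$-th iterate of $\sigma$ is $\xi(1+k\xi^4)^{-1/4}$. So $(w_*,w_*,0,0)$ is the unique equilibrium state, and it is globally asymptotically stable.

Now let $x(0)=(1,1,0,0)$ and $w=(1,0,0,\dots)$. Then $x(3)=(0,0,\frac12,0)$ and $|x_3(3+k)|=(16+k)^{-1/4}$. Since $\varphi(\xi)\ge\xi^2/3$ for $|\xi|\le1$,

$$z(4+k)\ge\tfrac13(16+k)^{-1/2}.$$

Thus $\sum z^2=\infty$ while $\sum w^2=1$, and the gain at the origin is infinite.

This solution has $x_\Delta(0)=0$, and its input is generated by the exosystem $w^+=0$. It stays in the box $[-1,1]^2\times[-2,2]^2$, which is invariant for $|w|\le1$. So all hypotheses of [1, Theorem 9] hold except the existence of $\alpha$, and the conclusion fails for every $\alpha$. This justifies the claim in Remark 1.

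**(iii)** In Example 4, the equilibria are $x_*=w_*/(1-i\Omega)$, with $z_*=0$. The velocity $v=\dot x$ satisfies $\dot v=(-1+i\Omega)v+\dot w$. Hence

$$\tfrac12\tfrac d{dt}|v|^2=-|v|^2+\dot w\operatorname{Re}v,\qquad|\dot z|\le|v|+|\dot w|.$$

It follows that

$$\tfrac d{dt}\big(2|v|^2\big)+\dot z^2\le-3|v|^2+6|v||\dot w|+\dot w^2\le-|v|^2+6\dot w^2.$$

For $w=\sin\Omega t$, the periodic solution has

$$v=\frac\Omega2\Big(e^{i\Omega t}+\frac{e^{-i\Omega t}}{1-2i\Omega}\Big).$$

So $z\ge|v|-1\ge\Omega/2-5/4$ at all times, while $|w|\le1$. The shifted gain at the origin is therefore at least $\Omega/2-5/4$. For $\Omega\ge8$, the supply $6w^2-z^2$ is negative along this periodic solution, which excludes USD. ∎

### A.6 Proof of Lemma 2

We may assume $r\ge1$. Let $p=\operatorname{col}(0,z)$, where $z\ne0$ lies in the $r$-dimensional orthogonal complement of $\ker\operatorname{col}(S,R)$. Then $\Pi p\ne0$ and $s(p)\le0$. For $0<\varepsilon<2/\|\Pi\|$,

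$$s(p-\varepsilon\Pi p)\le-(2\varepsilon-\varepsilon^2\|\Pi\|)\,|\Pi p|^2<0.$$

So the linear map $z\mapsto p-\varepsilon\Pi p$ is injective, and $s$ is negative definite on its $r$-dimensional image. ∎

### A.7 Proof of Theorem 4

We use Hadamard's theorem [15, Theorem 5.3.10]: a continuously differentiable map $\mathbb R^n\to\mathbb R^n$ whose Jacobian is everywhere invertible, with uniformly bounded inverse, is a homeomorphism onto $\mathbb R^n$.

*Step 1: a new input variable.* Let $N_0=\{0\}\times\ker\operatorname{col}(S,R)$. This subspace of $\ker\Pi$ has dimension $n_z-r$. By (10), there is an $r$-dimensional subspace $N_1$ on which $s$ is negative definite. Then $N=N_0\oplus N_1$ has dimension $n_z$, and $s\le0$ on $N$. Choose a linear surjection $U:\mathbb R^{n_w+n_z}\to\mathbb R^{n_w}$ with kernel $N$. We claim that

$$s(w,z)\ge0\quad\Longrightarrow\quad|w|\le c_5\,|U\operatorname{col}(w,z)|.\tag{21}$$

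Write $\operatorname{col}(w,z)=p+p_0+p_1$ with $p\in N^\perp$, $p_0\in N_0$ and $p_1\in N_1$. Then

$$0\le s(w,z)=s(p+p_1)\le\|\Pi\|\big(|p|^2+2|p||p_1|\big)-c_6|p_1|^2,$$

so $|p_1|\le c_7|p|$. The input component of $p_0$ is zero, so $|w|\le(1+c_7)|p|$. Since $U$ is injective on $N^\perp$, (21) follows.

*Step 2: global invertibility.* Setting $x_\delta=0$ in (8) gives $s(w_\delta,D_\delta w_\delta)\ge0$ for all $w_\delta$. By (21), the square matrix $U\operatorname{col}(I,D_\delta)$ is invertible, with an inverse of norm at most $c_5$. This matrix is the Jacobian of $w\mapsto U\operatorname{col}(w,h(x,w))$. By Hadamard's theorem, that map is bijective for each $x$. Hence

$$\Psi(x,w)=\big(x,\ U\operatorname{col}(w,h(x,w))\big)$$

is a bijection with an invertible block triangular Jacobian. By the inverse function theorem, $\Psi^{-1}$ is continuously differentiable.

*Step 3: integration.* Fix $(x,w)$ and $(\tilde x,\tilde w)$, with outputs $z$ and $\tilde z$. Put $d=\operatorname{col}(w-\tilde w,z-\tilde z)$. Let $\chi$ be any continuously differentiable path from $\tilde x$ to $x$. Define the input path $\bar w$ by

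$$\big(\chi(\lambda),\bar w(\lambda)\big)=\Psi^{-1}\big(\chi(\lambda),\ U\operatorname{col}(\tilde w,\tilde z)+\lambda Ud\big).$$

It is continuously differentiable, with $\bar w(0)=\tilde w$ and $\bar w(1)=w$. The curve $\zeta=\operatorname{col}(\bar w,h(\chi,\bar w))$ satisfies $U\zeta'=Ud$ and $\int_0^1\zeta'\,d\lambda=d$. So $\zeta'-d$ takes values in $N$ and has zero mean. Therefore

$$\int_0^1s(\zeta')\,d\lambda=s(d)+\int_0^1s(\zeta'-d)\,d\lambda\le s(d).$$

The path $f(\chi,\bar w)$ joins $f(\tilde x,\tilde w)$ to $f(x,w)$. Apply (8) with $(x_\delta,w_\delta)=(\chi',\bar w')$ and integrate to get

$$\mathcal V_i\big(f(x,w),f(\tilde x,\tilde w)\big)\le\int_0^1\mathcal V_\delta(\chi,\chi')\,d\lambda+s(d).$$

Taking the infimum over $\chi$ proves (2).

*Step 4: the storage (9).* Let $\ell$ be the length of a path in the metric $M$. By the Cauchy–Schwarz inequality, its integral in (11) is at least $\ell^2$. Reparametrizing the path proportionally to $\int(\text{speed}+\varepsilon)\,d\lambda$ makes that integral at most $(\ell+\varepsilon)^2$. So $\mathcal V_i$ is the square of the Riemannian distance. This distance lies between $\sqrt{\alpha_1}\,|x-\tilde x|$ and $\sqrt{\alpha_2}\,|x-\tilde x|$, and it is continuous by the triangle inequality. ∎

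### A.8 Proof of Theorem 5

Write $m=n_w$ and $\nu=\nu(\Pi)$. Let $P$ be the projection $\operatorname{col}(w,z)\mapsto w$, and put $k=\dim P(\ker\Pi)$. Orthogonality below refers to the bilinear form $\Pi$.

*Step 1: a basis.* The kernel of $P$ on $\ker\Pi$ is $\{0\}\times\ker\operatorname{col}(S,R)$, so $\dim\ker\Pi=k+n_z-r$. The number of positive eigenvalues of $\Pi$ is therefore

$$m-k+r-\nu\ge m-k+1.$$

By Lemma 2, $R\not\preceq0$, so there is a vector $e$ with $Pe=0$ and $s(e)=1$. Let $F$ be its orthogonal complement. Then $PF=\mathbb R^m$, and $F$ contains a subspace of dimension $m-k$ on which $s$ is positive definite.

Choose $b_1,\dots,b_k\in\ker\Pi$ whose projections form a basis of $P(\ker\Pi)$. Among the tuples $(b_{k+1},\dots,b_m)\in F^{m-k}$, those with a positive definite Gram matrix form a nonempty open set. Those for which $Pb_1,\dots,Pb_m$ is a basis form a dense set, namely the complement of the zeros of a nonzero polynomial. Choose a tuple in both sets and orthogonalize it.

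The form $s$ is positive definite on the span of $b_{k+1},\dots,b_m,e$. Since $\nu\ge1$, the orthogonal complement of this span contains a vector $\tau$ with $s(\tau)=-1$. Now $b_1,\dots,b_m,e,\tau$ are mutually orthogonal, and $s(b_j)\ge0$ for all $j$. Write $P\tau=\sum_jl_jPb_j$. Changing the sign of $\tau$ if necessary, assume $l_1\ge0$.

*Step 2: a graph.* For $\Lambda>0$ and $\xi\in\mathbb R^m$, define

$$\Gamma(\xi)=\sum_{j=1}^m\xi_jb_j+\Lambda\sin(\xi_1)\,e+\Lambda g(\xi_1)\,\tau,\qquad g(t)=\int_0^t\cos^2\lambda\,d\lambda.$$

In the basis $(Pb_j)$, the coordinates of $P\Gamma(\xi)$ are $\xi_j+\Lambda l_jg(\xi_1)$. The first depends only on $\xi_1$ and has derivative at least $1$. Hence $P\Gamma$ is a smooth diffeomorphism of $\mathbb R^m$, and the image of $\Gamma$ is the graph of a smooth map $h:\mathbb R^m\to\mathbb R^{n_z}$.

Every tangent vector of this graph has nonnegative supply, because

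$$s\big(\Gamma'(\xi)\eta\big)=\sum_j\eta_j^2s(b_j)+\Lambda^2\eta_1^2\big(\cos^2\xi_1-\cos^4\xi_1\big)\ge0.$$

However, the chord $\Gamma(2\pi,0,\dots,0)-\Gamma(0)=2\pi b_1+\pi\Lambda\tau$ has supply $\pi^2\big(4s(b_1)-\Lambda^2\big)$. This is negative for large $\Lambda$.

*Step 3: the system.* Take $x^+=0$ and $z=h(w)$, with a scalar state. This system is DD with $\mathcal V_\delta=x_\delta^2$. The ends of the chord give two constant solutions with $x=\tilde x=0$. For them, the left side of (2) is zero and the right side is negative. So the system is not ID.

Together with Theorem 4, this proves the stated equivalence. ∎

## References

[1] P. J. W. Koelewijn, S. Weiland, R. Tóth, Convex equilibrium-free stability and performance analysis of discrete-time nonlinear systems, arXiv:2402.09870, 2024.

[2] P. J. W. Koelewijn, S. Weiland, R. Tóth, Equilibrium-independent control of continuous-time nonlinear systems via the LPV framework (extended version), arXiv:2308.08335, 2023.

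[3] J. C. Willems, Dissipative dynamical systems, Part I: General theory, *Arch. Ration. Mech. Anal.* 45 (1972) 321–351.

[4] G. H. Hines, M. Arcak, A. K. Packard, Equilibrium-independent passivity: A new definition and numerical certification, *Automatica* 47 (2011) 1949–1956.

[5] J. W. Simpson-Porco, Equilibrium-independent dissipativity with quadratic supply rates, *IEEE Trans. Automat. Control* 64 (2019); arXiv:1709.06986.

[6] F. Forni, R. Sepulchre, On differentially dissipative dynamical systems, arXiv:1305.3456, 2013.

[7] C. Verhoek, P. J. W. Koelewijn, S. Haesaert, R. Tóth, Convex incremental dissipativity analysis of nonlinear systems, *Automatica* 150 (2023); arXiv:2006.14201.

[8] R. Wang, I. R. Manchester, Robust contraction analysis of nonlinear systems via differential IQC, arXiv:1903.08806, 2019.

[9] Y. Kawano, K. C. Kosaraju, J. M. A. Scherpen, Krasovskii and shifted passivity based control, *IEEE Trans. Automat. Control* 66 (2021); arXiv:1907.07420.

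[10] K. S. Schweidel, M. Arcak, Compositional analysis of interconnected systems using delta dissipativity, *IEEE Control Syst. Lett.* 6 (2022).

[11] P. J. W. Koelewijn, R. Tóth, Incremental stability and performance analysis of discrete-time nonlinear systems using the LPV framework, arXiv:2103.10819, 2021.

[12] B. Hu, P. Seiler, Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints, *IEEE Trans. Automat. Control* 61 (2016).

[13] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[14] H. J. van Waarde, R. Sepulchre, Kernel-based models for system analysis, arXiv:2110.11735, 2021.

[15] J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
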